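# ON THE RELAXATION OF SHAPE OPTIMIZATION PROBLEMS WITH SEVERAL STATE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider shape optimization problems in which one domain carries several Dirichlet problems:

$$\min_A\Big\{\int_A j(x,u^1_A,\dots,u^k_A)\,d\lambda\ :\ A\text{ open}\subseteq\Omega,\ \lambda(A)\in T,\ L_iu^i_A=f_i\text{ in }A,\ u^i_A\in W^{1,p_i}_0(A)\Big\}.$$

Here Ω is a bounded open set in $\mathbf R^n$, and $L_i$ is the Euler operator of an even, strictly convex, $p_i$-homogeneous energy with standard growth and measurable coefficients, $1<p_i\le n$. We characterize the $k$-tuples of limit measures that a single sequence of domains can generate, in terms of convex cones formed from the capacities of small sets. We deduce the relaxed problem when the cost is weakly continuous, λ is bounded and does not charge sets of capacity zero, and the closed interval $T$ meets $(0,\lambda(\Omega))$. For two anisotropic $p$-Laplacians with continuous coefficients and $1<p<n$ we compute the cones explicitly, by proving a sharp bound for the $p$-capacity of a linear image.

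## 0. Introduction

When the same body has to serve several purposes, the cost of a design depends on the solutions of several boundary value problems. With Dirichlet conditions this leads to functionals

$$J(A)=\begin{cases}\int_A j(x,u_A^1,\dots,u_A^k)\,d\lambda,&\text{if }\lambda(A)\in T,\\ +\infty,&\text{otherwise,}\end{cases}\tag{0.1}$$

where $A$ runs over the open subsets of a bounded open set $\Omega\subseteq\mathbf R^n$, λ is a measure, $T$ is an interval, and

$$L_iu^i_A=f_i\quad\text{in }A,\qquad u^i_A=0\quad\text{outside }A,\qquad i=1,\dots,k.\tag{0.2}$$

For one linear equation the theory is classical (see [3]). Minimizing sequences may develop many small holes, and the limit of the states then solves $Lu+\mu u=f$ for a nonnegative measure μ ([6], [12]). Every measure which does not charge sets of capacity zero arises in this way ([12], [11]). Because of this density theorem, the relaxed problem is a minimum problem over all such measures. It was obtained in [4] for costs integrated over Ω, and by Buttazzo, Dal Maso, Garroni, and Malusa [5] for (0.1) with $k=1$. The result of [5] can be read as a description of the joint limits of two objects attached to $A$, namely the state and the restriction of λ to $A$.

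For $k\ge2$ a sequence of domains produces, along a subsequence, one measure $\mu_i$ for each operator. The density theorem now fails, since all these measures come from the same holes. In order even to write down the relaxed problem one has to know the set $\mathcal G$ of all attainable $k$-tuples $(\mu_1,\dots,\mu_k)$. This is the counterpart, for perforated domains, of the $G$-closure problem for composites (see [22], [23]).

The closest result known to us is a necessary condition due to Dal Maso and Murat ([13], Theorem 8.1): for linear operators the measures $\mu_i$ are comparable. In the different regime in which all solutions tend to zero, Sato [24] has obtained optimal bounds, in terms of ellipticity constants, for suitably rescaled limits. As far as we know, $\mathcal G$ has not been determined even for two general linear operators with constant coefficients in $\mathbf R^3$.

We determine $\mathcal G$ for any finite family of operators $L_iu=-\frac1{p_i}\operatorname{div}D_\xi F_i(x,Du)$ with $1<p_i\le n$. The integrands $F_i$ are measurable in $x$, and are even, strictly convex, $C^1$, and $p_i$-homogeneous in ξ, with standard growth. By Theorem 3.1, the following conditions are necessary and sufficient.

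– Measures with the same exponent have the same set of finiteness.

– On this set the vector of their densities lies in a convex cone $\mathcal K(x)$, defined by the capacities of the compact subsets of the fine neighbourhoods of $x$.

– On this set all measures with a smaller exponent vanish.

The cones can be computed in the basic case $F_1=(a(x)\xi\cdot\xi)^{p/2}$, $F_2=(b(x)\xi\cdot\xi)^{p/2}$, with $a$, $b$ continuous and symmetric and $1<p<n$ (Theorem 4.1). For $p=2<n$ the attainable pairs are exactly those for which

$$\sqrt{\beta_1\beta_2}\;\mu_1\le\mu_2\le\sqrt{\beta_{n-1}\beta_n}\;\mu_1,\tag{0.3}$$

where $\beta_1\le\dots\le\beta_n$ are the eigenvalues of $a^{-1}b$. This rests on a sharp inequality for the $p$-capacity of a linear image (Theorem 4.3). For certain pencils of linear operators in dimension $n\ge4$ we compute the cone for every $k$ (Theorem 4.5). For general $k\ge3$ we have no closed formula beyond the capacitary one.

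Once $\mathcal G$ is known, the formula of [5] extends to (0.1) (Theorem 5.1). As in [5], the cost is assumed weakly continuous and λ is a bounded measure not charging sets of capacity zero. Nonsymmetric operators and the constraint $T=\{\lambda(\Omega)\}$, both allowed in [5], are not covered here.

The main difficulty is to prove that every vector of $\mathcal K(x)$ is attained. With measurable coefficients a useful hole cannot be moved or rescaled, so periodic constructions are not available. We replace them by a duality argument and by a theorem of Vitali type, which selects from a family of arbitrary small sets a large subfamily on which all the capacities are almost additive.

The material is arranged in five sections:

– Section 1 collects the facts we need on capacities and γ-convergence;

– Section 2 contains the theorem of Vitali type;

– in Section 3 we characterize $\mathcal G$;

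– in Section 4 we compute the cones for continuous integrands;

– in Section 5 we obtain the relaxed functional.

## 1. Preliminaries

Throughout the paper $\Omega\subseteq\mathbf R^n$ is open and bounded, and $n\ge2$. In this section we fix $1<p\le n$, and we set $p'=p/(p-1)$ and $W=W^{1,p}_0(\Omega)$. The dual of $W$ is denoted by $W'$.

Let $\mathcal F_p$ be the class of functions $F(x,\xi)$ on $\Omega\times\mathbf R^n$ which are measurable in $x$, strictly convex and $C^1$ in ξ, and satisfy, for some $\Lambda\ge1$,

$$F(x,t\xi)=|t|^pF(x,\xi)\quad(t\in\mathbf R),\qquad \Lambda^{-1}|\xi|^p\le F(x,\xi)\le\Lambda|\xi|^p.\tag{1.1}$$

We write $\int F(Du)$ for $\int_\Omega F(x,Du)\,dx$.

By $\operatorname{cap}(E)$ we denote the $p$-capacity of $E$ in Ω. The terms *quasi everywhere* (q.e.), *quasi continuous*, and *quasi open* refer to it, and Sobolev functions are always taken quasi continuous. A set is *quasi closed* if its complement in Ω is quasi open. For $F\in\mathcal F_p$ and $\operatorname{cap}(E)<+\infty$ we set

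$$\operatorname{cap}_F(E)=\min\Big\{\int F(Dv):\ v\in W,\ v\ge1\text{ q.e. on }E\Big\}.$$

The minimum point, called the *$F$-potential* of $E$, takes its values in $[0,1]$. The set function $\operatorname{cap}_F$ is countably subadditive, and it equals $\operatorname{cap}$ when $F=|\xi|^p$.

A set $V\subseteq\Omega$ is *finely open* if its complement is $p$-thin, in the sense of Wiener's criterion, at each point of $V$. We shall use the following facts (see [17], Chapters 4 and 12, and [21], Chapter 2). Nonempty finely open sets are quasi open and have positive Lebesgue measure. Quasi continuous functions are finely continuous q.e. Every family of finely open sets has a countable subfamily with the same union up to a set of capacity zero (the quasi Lindelöf property). Every quasi open set has the form $\{\psi>0\}$ with $\psi\in W$, $0\le\psi\le1$.

Let $\mathcal M_0^p(\Omega)$ be the class of nonnegative Borel measures on Ω which vanish on sets of capacity zero. The restriction of μ to $B$ is denoted by $\mu_{|B}$. We write $\mu\preceq\nu$ if $\mu(U)\le\nu(U)$ for every quasi open $U$ or, equivalently, if $\int|u|^pd\mu\le\int|u|^pd\nu$ for every $u\in W$. By outer regularity this implies $\mu\le\nu$ on the Borel subsets of any quasi open set on which ν is finite. We identify μ and ν when $\mu\preceq\nu\preceq\mu$.

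For $E\subseteq\Omega$ we put $\infty_E(B)=0$ if $\operatorname{cap}(B\cap E)=0$, and $\infty_E(B)=+\infty$ otherwise. We write $\mu_A=\infty_{\Omega\setminus A}$.

Let $X_\mu=W\cap L^p_\mu(\Omega)$. There is $w\in X_\mu$, $0\le w\le1$, such that every $u\in X_\mu$ vanishes q.e. on $\{w=0\}$. Indeed, one can take $w=\sum_l c_l\min\{|u_l|,1\}$, with $\{u_l\}$ dense in $X_\mu$ for the norm of $W$ and with $c_l>0$ small. The quasi open set $A_\mu=\{w>0\}$, defined up to capacity zero, is the *set of finiteness* of μ. Since μ is finite on $\{w>t\}$ for $t>0$, the measure $\mu_{|A_\mu}$ is well defined and σ-finite, and

$$\mu=\mu_{|A_\mu}+\infty_{\Omega\setminus A_\mu}.\tag{1.2}$$

A quasi open set of finite measure is contained q.e. in $A_\mu$. In particular $A_\mu=\Omega$ for Radon measures.

**Proposition 1.1.** *Every $\mu\in\mathcal M^p_0(\Omega)$ can be identified with a measure $g\nu$, where $g\colon\Omega\to[0,+\infty]$ is a Borel function and $\nu\in W'$ is a nonnegative measure.*

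*Proof.* See [7], Theorem 2.2. □

It follows that, if μ is σ-finite on $B$, then μ-almost all of $B$ is covered by an increasing sequence of compact sets $S_l\subseteq B$ with $\mu_{|S_l}\in W'$. If $u_h\rightharpoonup u$ in $W$, then $|u_h-u|\rightharpoonup0$ in $W$. Hence $u_h\to u$ in measure with respect to every bounded $\mu\in\mathcal M_0^p(\Omega)$.

**Definition 1.2.** Let $F\in\mathcal F_p$. We set $\Phi_\mu(u)=\int F(Du)+\int|u|^pd\mu$ for $u\in W$, and $\Phi_\mu=+\infty$ elsewhere in $L^p(\Omega)$. We say that $\{\mu_h\}$ *$\gamma^F$-converges* to μ, and we write $\mu_h\to\mu$, if $\{\Phi_{\mu_h}\}$ Γ-converges to $\Phi_\mu$ in $L^p(\Omega)$.

**Proposition 1.3.** *With the $\gamma^F$-convergence, $\mathcal M^p_0(\Omega)$ is a compact metrizable space.*

*Proof.* See [10] and, for the metrizability, [9], Chapter 10. □

Given $f\in W'$, let $u_\mu$ be the minimum point of $\frac1p\Phi_\mu(u)-\langle f,u\rangle$. It is the solution of the relaxed Dirichlet problem

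$$Lu+|u|^{p-2}u\,\mu=f,\quad u\in X_\mu,\qquad\text{where }Lu=-\tfrac1p\operatorname{div}D_\xi F(x,Du).\tag{1.3}$$

For $\mu=\mu_A$, with $A$ open, this is the Dirichlet problem in $A$. If $\mu_h\to\mu$, then $u_{\mu_h}\rightharpoonup u_\mu$ in $W$.

The next four lemmas are variants of familiar properties of γ-convergence (see [3], [8], [10]). We prove them in the form we need.

**Lemma 1.4.** *Let $\mu_h\to\mu$ and let $u\in X_\mu$, $u\ge0$. There exist $u_h\rightharpoonup u$ in $W$ and sets $N_h$, with Lebesgue measure $|N_h|\to0$, such that $0\le u_h\le u$, $\Phi_{\mu_h}(u_h)\to\Phi_\mu(u)$, and $Du_h=Du$ a.e. outside $N_h$.*

*Proof.* Let $y_h\ge0$ be a recovery sequence for $u$. Choose $\delta_h\to0^+$ with $|\{y_h<u-\delta_h\}|\to0$, and put $g_h=(u-\delta_h)^+$ and $u_h=\min\{y_h,g_h\}$. Then

$$\int F(Du_h)=\int F(Dy_h)+\int F(Dg_h)-\int F(D\max\{y_h,g_h\}).$$

The second integral on the right is at most $\int F(Du)$, and the lower limit of the third is at least $\int F(Du)$. Since $u_h\le y_h$, it follows that $\{u_h\}$ is also a recovery sequence. We take $N_h=\{y_h<u-\delta_h\}\cup\{0<u\le\delta_h\}$. □

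**Lemma 1.5.** *Let $\mu_h\to\mu$.*

*(a) For every $\nu\in\mathcal M^p_0(\Omega)$ we have $\mu_h+\nu\to\mu+\nu$.*

*(b) If $\nu_h\to\nu$, $V$ is quasi open, and $\mu_{h|V}\preceq\nu_{h|V}$, then $\mu_{|V}\preceq\nu_{|V}$.*

*(c) Let $\mu_h=\infty_{E_h}$ and $V\subseteq S\subseteq U$, with $S$ quasi closed and $V$, $U$ quasi open. If $\mu(U)<+\infty$ and $\mu(S\setminus V)=0$, then $\infty_{E_h\cap S}\to\mu_{|S}$.*

*Proof.* (a) Let τ be the limit of a subsequence of $\{\mu_h+\nu\}$. Since $\int|u|^pd\nu$ is weakly lower semicontinuous on $W$, we have $\Phi_\tau\ge\Phi_{\mu+\nu}$. For $u\ge0$ the opposite inequality follows from Lemma 1.4, because $0\le u_h\le u$. Thus $\tau=\mu+\nu$.

(b) Let $u\in X_\nu$ be nonnegative and vanish outside $V$. The functions given by Lemma 1.4 for $\{\nu_h\}$ vanish outside $V$, and so $\Phi_\mu(u)\le\Phi_\nu(u)$. Apply this to $u=\min\{l\psi,1\}$, where $\{\psi>0\}$ is any quasi open subset of $V$ on which ν is finite, and let $l\to\infty$.

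(c) Let ν be the limit of a subsequence. By (b) we have $\nu\preceq\mu$, $\nu_{|V}=\mu_{|V}$, and $\nu(\Omega\setminus S)=0$. As $\mu(U)<+\infty$, we also have $\nu(S\setminus V)\le\mu(S\setminus V)=0$. □

**Lemma 1.6.** *Each of the following conditions implies that $\mu_h\to\mu$ for every $F\in\mathcal F_p$:*

*(a) $\int|u|^pd\mu_h$ increases to $\int|u|^pd\mu$ for every $u\in W$;*

*(b) $\mu_h=g_h\nu$ and $\mu=g\nu$, with $\nu\in\mathcal M_0^p(\Omega)$ bounded and $g_h\rightharpoonup g$ weakly in $L^1_\nu(\Omega)$;*

*(c) $\{\mu_h\}$ converges to μ strongly in $W'$.*

*Proof.* In case (a) we have an increasing sequence of lower semicontinuous functionals. In the other cases, by truncation, it suffices to show that $\int|u_h|^pd\mu_h\to\int|u|^pd\mu$ whenever $u_h\rightharpoonup u$ in $W$ and $\{u_h\}$ is uniformly bounded. In case (b) this holds because $u_h\to u$ in ν-measure and $\{g_h\}$ is equi-integrable. In case (c) it holds because $|u_h|^p\rightharpoonup|u|^p$ in $W$. □

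**Lemma 1.7.** *Let $E_h$ be contained in a fixed compact set $S\subseteq\Omega$, and let $\infty_{E_h}\to\mu$. Then*

$$\limsup_{h\to\infty}\operatorname{cap}_F(E_h)\le\mu(\Omega).\tag{1.4}$$

*If $E_h$ is a finite union of sets $E_{h,\alpha}$ with $\max_\alpha\operatorname{cap}(E_{h,\alpha})\to0$, then*

$$\mu(\Omega)\le\liminf_{h\to\infty}\sum_\alpha\operatorname{cap}_F(E_{h,\alpha}).\tag{1.5}$$

*Proof.* Let $u\in C_0^\infty(\Omega)$, with $0\le u\le1$ and $u=1$ on $S$. To prove (1.4) we may suppose $\mu(\Omega)<+\infty$. With $u_h$ as in Lemma 1.4, we have $u-u_h=1$ q.e. on $E_h$ for large $h$. Therefore

$$\operatorname{cap}_F(E_h)\le\int_{N_h}F(Du-Du_h)=\int F(Du_h)-\int F(Du)+o(1)=\int u^pd\mu+o(1).$$

To prove (1.5) we may suppose that the sums have a finite limit. Let $z_h$ be the maximum of the $F$-potentials of the sets $E_{h,\alpha}$. Then $\int F(Dz_h)\le\sum_\alpha\operatorname{cap}_F(E_{h,\alpha})$. For a suitable $q>p$, Sobolev's inequality gives

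$$\int z_h^q\,dx\le C\sum_\alpha\operatorname{cap}(E_{h,\alpha})^{q/p}\to0.$$

Choose $\delta_h\to0^+$ with $|\{z_h>\delta_h\}|\to0$, and put $y_h=(z_h-\delta_h)^+/(1-\delta_h)$. The functions $u(1-y_h)$ vanish q.e. on $E_h$ and converge to $u$. Their energy is at most $\int F(Du)+\int F(Dz_h)+o(1)$. Hence $\int u^pd\mu\le\liminf_h\int F(Dz_h)$, and it remains to let $u$ increase to 1. □

## 2. A Theorem of Vitali Type

In this section $F_1,\dots,F_k\in\mathcal F_p$ satisfy (1.1) with the same Λ, and $\operatorname{cap}_i=\operatorname{cap}_{F_i}$. Capacities are known to be additive up to a constant factor on suitably separated sets (see, e.g., [2]). We need a factor close to 1, for sets whose shape and position we cannot prescribe.

**Theorem 2.1.** *Let $S\subseteq\Omega$ be compact and let $0<\varepsilon<1$. There exist $\tau_0>0$ and $c_0>0$ with the following property. Let $Z\subseteq S$, and let $\mathcal V$ be a family of compact sets $K\subseteq S$ with $0<\operatorname{cap}(K)\le\tau_0$. Suppose that every fine neighbourhood of every point of $Z$ contains a member of $\mathcal V$. Then there are finitely many $K_\alpha\in\mathcal V$ such that*

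$$\sum_\alpha\operatorname{cap}(K_\alpha)\ge c_0\operatorname{cap}(Z),\qquad \operatorname{cap}_i\Big(\bigcup_\alpha K_\alpha\Big)\ge(1-\varepsilon)\sum_\alpha\operatorname{cap}_i(K_\alpha)\quad\text{for all }i.\tag{2.1}$$

The proof needs two lemmas. The first one is a consequence of the logarithmic Caccioppoli inequality.

**Lemma 2.2.** *Let $\delta>0$ and let $O\subseteq\Omega$ have finite capacity. There exists η, with $1-\eta\in W$ and $0\le\eta\le1$, such that $\eta=0$ q.e. on $O$, $\operatorname{cap}(\{\eta<1\})\le e^{p/\delta}\operatorname{cap}(O)$, and*

$$\|zD\eta\|_p\le p'\delta\,\|Dz\|_p\qquad\forall z\in W.\tag{2.2}$$

*Proof.* Let ψ be the potential of $O$ for the integrand $|\xi|^p$, and let $\eta=\min\{1,\delta\log(1/\psi)\}$. Since $\{\eta<1\}=\{\psi>e^{-1/\delta}\}$, only (2.2) needs a proof. The function ψ is a supersolution of the $p$-Laplace equation. Testing with $|z|^p(\psi+t)^{1-p}$, where $t>0$ and $z\in C_0^\infty(\Omega)$, and using Hölder's inequality, we obtain $\|zD\psi/(\psi+t)\|_p\le p'\|Dz\|_p$. We let $t\to0$ and conclude by density and Fatou's lemma. □

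Fix a compact neighbourhood $S'$ of $S$ in Ω, and $\zeta\in C_0^\infty(\Omega)$ with $\zeta=1$ on $S'$. Let $0<s<1/2$. In the rest of this section $C$ denotes constants which depend on $n,p,k,\Lambda,\Omega,S,S',\zeta$, but not on $s$. Let χ be the continuous function which equals 0 on $[0,s]$, equals 1 on $[2s,1]$, and is affine in between.

Let $G$ be the Bessel kernel of order one. It is positive and even, and $g\mapsto G*g$ is an isomorphism of $L^p(\mathbf R^n)$ onto $W^{1,p}(\mathbf R^n)$ ([1], Theorem 1.2.3). Functions on Ω are extended by zero.

For a compact set $K\subseteq S$ let $v=v_{K,i}$ be its $F_i$-potential, and set

$$\sigma=\tfrac1pD_\xi F_i(x,Dv),\qquad\rho_{K,i}=\chi'(v)F_i(x,Dv).$$

By convexity and homogeneity, $\sigma\cdot Dv=F_i(x,Dv)$ and $|\sigma\cdot\xi|\le F_i(x,Dv)^{1/p'}F_i(x,\xi)^{1/p}$. The Euler equation gives, for every $t\in\mathbf R$,

$$\int\sigma\cdot Dz\,dx=t\operatorname{cap}_i(K)\qquad\text{if }z\in W\text{ and }z=t\text{ q.e. on }K.\tag{2.3}$$

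**Lemma 2.3.** *There is $\tau_0>0$, depending on $s$, such that, if $\operatorname{cap}(K)\le\tau_0$, then*

$$\{v_{K,i}>s\}\subseteq S',\qquad\int\rho_{K,i}\,dx=\operatorname{cap}_i(K),\qquad\|G*\rho_{K,i}\|_{p'}^{p'}\le Cs\operatorname{cap}(K).$$

*Proof.* The function $v$ solves the Euler equation in $\Omega\setminus S$. The local $L^\infty$ estimate ([17], Theorem 3.34) gives $v\le C\|v\|_p\le C\operatorname{cap}(K)^{1/p}<s$ near $\partial S'$, if $\tau_0$ is small. Replacing $v$ by $\min\{v,s\}$ outside $S'$ does not increase the energy, so $v\le s$ there.

The second assertion is (2.3) with $z=\chi(v)$. With $z=\min\{v,2s\}$ we get $\int_{\{v<2s\}}F_i(Dv)=2s\operatorname{cap}_i(K)$. Now let $g\in C_0^\infty(\mathbf R^n)$ and $y=\zeta\,(G*g)$. By (2.3) with $z=(1-\chi(v))y$,

$$\int g\,(G*\rho_{K,i})\,dx=\int y\rho_{K,i}\,dx=\int(1-\chi(v))\,\sigma\cdot Dy\,dx\le C\big(s\operatorname{cap}(K)\big)^{1/p'}\|g\|_p .\qquad\square$$

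*Proof of Theorem 2.1.* The number $s$ will be chosen in Step 1, and $\tau_0$ is then given by Lemma 2.3. For $K\in\mathcal V$ put $\rho_K=\sum_i\rho_{K,i}$ and $O_K=\bigcup_i\{v_{K,i}>s\}$. Let $c_p$ be such that

$$(a+b)^{p'}\le a^{p'}+c_p(a^{p'-1}b+b^{p'})\qquad\text{for }a,b\ge0.$$

By Lemma 2.3 there is $C_1$, independent of $s$, such that

$$c_p\Big(s\int\rho_K\,dx+\|G*\rho_K\|_{p'}^{p'}\Big)\le C_1s\operatorname{cap}(K).\tag{2.4}$$

We consider pairs $(K,\eta)$ such that $K\in\mathcal V$, $1-\eta\in W$, $0\le\eta\le1$, $\eta=1$ q.e. on $K$, and (2.2) holds with $\delta=s^2$. A countable set of such pairs $(K_\alpha,\eta_\alpha)$, with $\Sigma=\sum_\alpha\operatorname{cap}(K_\alpha)<+\infty$, is called a *system* if the sets $N_\alpha=O_{K_\alpha}\cap\{\eta_\alpha>0\}$ are pairwise disjoint up to Lebesgue null sets and

$$\|G*\rho\|_{p'}^{p'}\le C_1s\,\Sigma,\qquad\text{where }\rho=\sum_\alpha\eta_\alpha\rho_{K_\alpha}.\tag{2.5}$$

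*Step 1: the capacities are almost additive on every system.* Fix $i$. Let $z$ be the $F_i$-potential of $E=\bigcup_\alpha K_\alpha$, and let $\Sigma_i=\sum_\alpha\operatorname{cap}_i(K_\alpha)$. Let $v$ and σ correspond to $K_\alpha$. Using $z\eta_\alpha\chi(v)$ in (2.3) we find

$$\operatorname{cap}_i(K_\alpha)=\int\eta_\alpha\chi(v)\,\sigma\cdot Dz\,dx+\int z\eta_\alpha\rho_{K_\alpha,i}\,dx+\int z\chi(v)\,\sigma\cdot D\eta_\alpha\,dx.$$

The first term is at most $\operatorname{cap}_i(K_\alpha)^{1/p'}\big(\int_{N_\alpha}F_i(Dz)\big)^{1/p}$. By (2.2), the third is at most

$$Cs^2\|\sigma\|_{p'}\|D\chi(v)\|_p\le Cs\operatorname{cap}_i(K_\alpha).$$

Write $z=G*g$, with $\|g\|_p\le C\operatorname{cap}_i(E)^{1/p}$. By (2.5), the sum over α of the second terms is at most

$$\int z\rho\,dx\le\|g\|_p\|G*\rho\|_{p'}\le C(s\Sigma_i)^{1/p'}\operatorname{cap}_i(E)^{1/p}.$$

Since the sets $N_\alpha$ are disjoint, Hölder's inequality for sums gives

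$$(1-Cs)\Sigma_i\le(1+Cs^{1/p'})\,\Sigma_i^{1/p'}\operatorname{cap}_i(E)^{1/p}.$$

We fix $s$ so small that this implies

$$\operatorname{cap}_i(E)\ge(1-\varepsilon/2)\Sigma_i .\tag{2.6}$$

*Step 2: there is a maximal system.* The empty set is a system. By (2.6), every system satisfies $\Sigma\le2\Lambda^2\operatorname{cap}(S)$. The union of a chain of systems satisfies the same bound, and is therefore countable. It satisfies (2.5) by monotone convergence, since each of its finite subsets lies in a member of the chain. By Zorn's lemma there is a maximal system, which we now fix.

*Step 3: a maximal system is large.* The function $P=G*\big((G*\rho)^{p'-1}\big)$ belongs to $W^{1,p}(\mathbf R^n)$, and $\|P\|_{W^{1,p}}^p\le C\Sigma$ by (2.5). Hence the set

$$O=\big(S'\cap\{P>s\}\big)\cup\bigcup_\alpha O_{K_\alpha}$$

satisfies $\operatorname{cap}(O)\le Cs^{-p}\Sigma$. Let η be given by Lemma 2.2 with $\delta=s^2$. We claim that every $K\in\mathcal V$ meets $\{\eta<1\}$.

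Suppose that $\eta=1$ on some $K\in\mathcal V$. Then $K$ differs from all the sets $K_\alpha$, on which $\eta=0$ q.e. Moreover $O_K\cap\{\eta>0\}$ is essentially disjoint from all the sets $N_\alpha$. The function $\eta\rho_K$ vanishes a.e. outside $S'\setminus O$, and on this set $P\le s$. Thus, by (2.4) and (2.5),

$$\|G*(\rho+\eta\rho_K)\|_{p'}^{p'}\le\|G*\rho\|_{p'}^{p'}+c_p\Big(\int P\eta\rho_K\,dx+\|G*\rho_K\|_{p'}^{p'}\Big)\le C_1s\big(\Sigma+\operatorname{cap}(K)\big).$$

So $(K,\eta)$ can be added to the system. This contradicts maximality and proves the claim.

It follows that $Z$ lies in the fine closure of $\{\eta<1\}$. The potential of $\{\eta<1\}$ may be taken equal to 1 everywhere on that set. Being finely continuous q.e., it equals 1 q.e. on $Z$. Therefore

$$\operatorname{cap}(Z)\le\operatorname{cap}(\{\eta<1\})\le Ce^{p/s^2}s^{-p}\,\Sigma .$$

By this inequality, (2.6), and subadditivity, a sufficiently large finite part of the system satisfies (2.1), with $c_0$ independent of $Z$ and $\mathcal V$. □

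## 3. The Attainable Measures

From now on $F_i\in\mathcal F_{p_i}$, with $1<p_i\le n$, for $i=1,\dots,k$. Let $\mathcal M$ be the product of the compact metrizable spaces $(\mathcal M_0^{p_i}(\Omega),\gamma^{F_i})$. The symbols $\infty_E$ and $\mu_A$ now denote $k$-tuples, whose $i$-th component is formed with the $p_i$-capacity. We define

$$\mathcal G=\text{closure in }\mathcal M\text{ of }\{\mu_A:\ A\text{ open},\ A\subseteq\Omega\}.$$

For each exponent $p$ which occurs, let $I_p=\{i:p_i=p\}$. For $\mu\in\mathcal M$ we put $\mu^{(p)}=(\mu_i)_{i\in I_p}$ and $|\mu^{(p)}|=\sum_{i\in I_p}\mu_i$. Similarly, $|m|$ is the sum of the components of a nonnegative vector $m$. Let

$$\mathbf c_p(E)=\big(\operatorname{cap}_{F_i}(E)\big)_{i\in I_p},$$

and let $\mathcal K_p(V)$ be the closed convex cone generated by the vectors $\mathbf c_p(K)$, with $K\subseteq V$ compact. Finally, let

$$\mathcal K_p(x)=\bigcap\{\mathcal K_p(V):\ V\text{ is }p\text{-finely open},\ x\in V\subseteq\Omega\}.\tag{3.1}$$

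**Theorem 3.1.** *An element μ of $\mathcal M$ belongs to $\mathcal G$ if and only if the following conditions hold for all $p,q\in\{p_1,\dots,p_k\}$:*

*(i) the sets $A_{\mu_i}$, $i\in I_p$, coincide $p$-q.e. with one set $A_\mu^{(p)}$;*

*(ii) $\dfrac{d\mu^{(p)}}{d|\mu^{(p)}|}(x)\in\mathcal K_p(x)$ for $|\mu^{(p)}|$-a.e. $x\in A^{(p)}_\mu$;*

*(iii) $|\mu^{(q)}|(A_\mu^{(p)})=0$ if $q<p$.*

**Remark 3.2.** Condition (iii) is meaningful, because sets of $p$-capacity zero have $q$-capacity zero, and $p$-quasi open sets are $q$-quasi open. It implies that $A_\mu^{(p)}\subseteq A^{(q)}_\mu$ up to a set of $q$-capacity zero.

Each cone $\mathcal K_p(V)$ in (3.1) meets the simplex $\{m\ge0:|m|=1\}$, and these compact intersections form a directed family. Hence $\mathcal K_p(x)\ne\{0\}$. By (1.1), all $m\in\mathcal K_p(x)$ satisfy $m_i\le\Lambda^2m_l$ for $i,l\in I_p$. If $I_p$ has only one element, then (i) and (ii) impose no restriction. In particular, for $k=1$ we recover the density theorem.

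In the next four statements *all exponents are equal to $p$*, and we omit $p$ from the notation.

**Lemma 3.3.** *The set $\mathcal G$ is closed under addition, and contains $\infty_E$ for every quasi closed $E$. Every $\mu\in\mathcal G$ satisfies (i), and $g\mu\in\mathcal G$ for every Borel function $g\colon\Omega\to[0,+\infty)$ which vanishes outside $A_\mu$.*

*Proof.* Since $\mu_A+\mu_B=\mu_{A\cap B}$, two applications of Lemma 1.5(a) show that $\mathcal G$ is closed under addition. This argument is valid for arbitrary exponents. A quasi closed set is, up to capacity zero, an increasing union of relatively closed sets. So the second assertion follows from Lemma 1.6(a).

The functionals $\Phi_{\mu_A}$ corresponding to different $F_i$ differ at most by a factor $\Lambda^2$, and so do their Γ-limits. Hence, for $\mu\in\mathcal G$, the spaces $X_{\mu_i}$ coincide. This gives (i), and $A_\mu=\{w>0\}$ for a common function $w$.

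For all but countably many $t>0$ we have $|\mu|(\{w=t\})=0$. For these $t$, Lemma 1.5(c) shows that the bounded element $\nu=\mu_{|\{w\ge t\}}$ belongs to $\mathcal G$. Let $\mathcal H$ be the set of nonnegative $g\in L^1_{|\nu|}(\Omega)$ with $g\nu\in\mathcal G$. It is closed under addition, and it is sequentially weakly closed by Lemma 1.6(b).

By Lemma 1.5(c), $\mathcal H$ contains the characteristic functions of the compact sets with $|\nu|$-negligible boundary. By approximation it contains those of all Borel sets. Since $p\le n$, the measure $|\nu|$ has no atoms, so every $g$ with $0\le g\le1$ is the weak limit of a sequence of characteristic functions. Thus $\mathcal H$ contains all bounded nonnegative Borel functions. The general case follows from Lemma 1.6(a), by truncating $g$ and letting $t\to0$. □

**Proposition 3.4.** *Every $\mu\in\mathcal G$ satisfies (ii).*

*Proof.* Let $V=\{\psi>0\}$ be finely open, and let $B\subseteq V\cap A_\mu$ be compact with $|\mu|(B)<+\infty$. We first prove that

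$$\mu(B)\in\mathcal K(V).\tag{3.2}$$

By Lemma 3.3 there are relatively closed sets $E_h$ with $\infty_{E_h}\to\mu_{|B}$. Let $S\subseteq\Omega$ be a compact neighbourhood of $B$, and let $t>0$ satisfy $|\mu|(B\cap\{\psi=t\})=0$. Put

$$E_h'=E_h\cap S\cap\{\psi\ge t\},\qquad\nu=\mu_{|B\cap\{\psi\ge t\}}.$$

For each $l$ choose a grid of closed cubes $Q$ of side $1/l$ whose faces are negligible for $|\mu|_{|B}$. By Lemma 1.5(c), $\infty_{E'_h}\to\nu$ and $\infty_{E_h'\cap Q}\to\nu_{|Q}$. By (1.4) there is $h(l)\ge l$ such that

$$\sum_Q\big(\operatorname{cap}_i(E'_{h(l)}\cap Q)-\nu_i(Q)\big)^+\le1/l\qquad\text{for all }i.$$

As $|\nu|$ has no atoms, the largest of these capacities tends to 0 as $l\to\infty$. Hence (1.5) applies, and we obtain

$$\lim_{l\to\infty}\sum_Q\mathbf c(E'_{h(l)}\cap Q)=\nu(\Omega).$$

Each set $E_h'\cap Q$ becomes a compact subset of $V$ after the removal of an open set of arbitrarily small capacity. So its capacity vector lies in $\mathcal K(V)$. Thus $\nu(\Omega)\in\mathcal K(V)$, and (3.2) follows as $t\to0$.

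Let $\theta=d\mu/d|\mu|$ on $A_\mu$. For $c\in\mathbf Q^k$ consider the finely open sets $V$ such that $c\cdot m\ge0$ for all $m\in\mathcal K(V)$. By (3.2) and inner regularity, $c\cdot\theta\ge0$ holds $|\mu|$-a.e. on $A_\mu\cap V$ for each of them. By the quasi Lindelöf property the same is true for their union.

Consequently, for $|\mu|$-a.e. $x\in A_\mu$ and every finely open $V\ni x$, we have $c\cdot\theta(x)\ge0$ for all rational $c$ in the dual cone of $\mathcal K(V)$. This dual cone contains the positive orthant, so its rational points are dense in it. Hence $\theta(x)\in\mathcal K(V)$. □

For the converse we introduce $\mathcal C=\mathcal G\cap(W')^k$. By Lemmas 3.3 and 1.6(c), it is a closed convex cone in $(W')^k$.

**Proposition 3.5.** *Let $\phi\in W^k$ satisfy $\int\phi\cdot d\nu\ge0$ for every $\nu\in\mathcal C$. Then for q.e. $x\in\Omega$ we have $\phi(x)\cdot m\ge0$ for every $m\in\mathcal K(x)$.*

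*Proof.* Suppose the contrary. By countable subadditivity we can find $c\in\mathbf Q^k$, $\delta>0$, a closed ball $S\subseteq\Omega$, and a set $Z$ of positive capacity in the interior of $S$, with the following properties. At every $x\in Z$ the function φ is finely continuous, $\max_i|\phi_i(x)-c_i|<\delta$, and $c\cdot m<-3\delta|m|$ for some $m\in\mathcal K(x)$.

Let $H=S\cap\{\max_i|\phi_i-c_i|\le\delta\}$, which is quasi closed. Let $\mathcal V_h$ be the family of compact sets $K\subseteq H$ such that

$$\operatorname{cap}(K)\le1/h,\qquad c\cdot\mathbf c(K)<-3\delta|\mathbf c(K)|.$$

Every fine neighbourhood of a point $x\in Z$ contains a finely open set $V\ni x$ with $V\subseteq H$ and $\operatorname{cap}(V)\le1/h$. The linear function $m\mapsto c\cdot m+3\delta\sum_im_i$ is negative somewhere on $\mathcal K(V)$, hence on one of its generators. So $V$ contains a member of $\mathcal V_h$.

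Fix $0<\varepsilon<1$ with $\varepsilon\max_i|c_i|\le\delta$. For large $h$, Theorem 2.1 gives finitely many $K_{h,\alpha}\in\mathcal V_h$ satisfying (2.1). Let $E_h$ be their union. By (2.1) the vectors $\sum_\alpha\mathbf c(K_{h,\alpha})$ are bounded and stay away from 0. Along a subsequence they converge to a vector $m\ne0$ with $c\cdot m\le-3\delta|m|$, and $\infty_{E_h}\to\nu\in\mathcal G$. By Lemma 1.7 and (2.1),

$$(1-\varepsilon)m_i\le\nu_i(\Omega)\le m_i\qquad\text{for all }i.$$

By Lemma 1.5(b), ν is concentrated on $H$. By Proposition 1.1 and Lemma 3.3, ν is the increasing limit of restrictions which belong to $\mathcal C$. Therefore

$$0\le\int\phi\cdot d\nu\le c\cdot\nu(\Omega)+\delta|m|\le c\cdot m+2\delta|m|\le-\delta|m|,$$

which is impossible. □

**Lemma 3.6.** *Let $\mu\in\mathcal G$, and let $V$ be quasi open with $|\mu|(V)=0$. Then μ is the limit of a sequence of bounded elements of $\mathcal G$ whose supports are compact subsets of $\Omega\setminus V$.*

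*Proof.* We first show that every nonnegative $\nu_1\in W'$ is the first component of an element of $\mathcal C$. These first components form a convex cone. It is closed in $W'$, by Lemma 1.6(c), the compactness of $\mathcal G$, and the inequalities $\nu_i\le\Lambda^2\nu_1$, which follow from (i) and (ii). Suppose that $\phi_1\in W$ is nonnegative on this cone. Proposition 3.5, applied to $(\phi_1,0,\dots,0)$, and Remark 3.2 give $\phi_1\ge0$ q.e. Our assertion now follows from the Hahn–Banach theorem.

By Proposition 1.1, the scalar measure $\infty_{\Omega\setminus A_\mu}$ can be written as $g\nu_1$. Complete $\nu_1$ to an element ν of $\mathcal C$. Its components are comparable, so (1.2) gives $\mu=\mu_{|A_\mu}+g\nu$. Both terms vanish on $V$. Choose increasing compact sets $S_l\subseteq\Omega\setminus V$ which cover $\Omega\setminus V$ up to a null set for $|\mu|_{|A_\mu}+|\nu|$. The elements

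$$\big(\mu_{|\{w\ge1/l\}}+\min\{g,l\}\,\nu\big)_{|S_l}$$

are bounded, belong to $\mathcal G$ by Lemma 3.3, and converge to μ by Lemma 1.6(a). □

*Proof of Theorem 3.1.* Suppose first that all exponents are equal. Necessity is given by Lemma 3.3 and Proposition 3.4. Let μ satisfy (i) and (ii). Cover $|\mu|$-almost all of $A_\mu$ by increasing compact sets $S_l\subseteq A_\mu$ with $\mu_{|S_l}\in(W')^k$. By (ii) and Proposition 3.5, $\int_{S_l}\phi\cdot d\mu\ge0$ for every $\phi\in W^k$ which is nonnegative on $\mathcal C$. Since $W$ is reflexive, the Hahn–Banach theorem gives $\mu_{|S_l}\in\mathcal C$. Hence $\mu_{|A_\mu}\in\mathcal G$ by Lemma 1.6(a), and $\mu\in\mathcal G$ by (1.2) and Lemma 3.3.

Now let the exponents be arbitrary, and let $\mu_{A_h}\to\mu$. Conditions (i) and (ii) follow from the case already treated. Let $p_i=p>q=p_l$, and write $A_{\mu_i}=\{w>0\}$. Apply Lemma 1.4 to $w$ and $F_i$. The resulting functions vanish outside $A_h$ for large $h$. By Hölder's inequality on $N_h$, they converge to $w$ strongly in $W^{1,q}_0(\Omega)$. The lower bound in the definition of $\gamma^{F_l}$-convergence then gives $\int w^qd\mu_l=0$. This proves (iii).

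Conversely, let μ satisfy (i)–(iii). Let $\mu^{>p}$ and $\mu^{\ge p}$ be obtained from μ by keeping the components with $p_i>p$ and $p_i\ge p$, respectively, and replacing the others by 0. Since $0=\mu_\Omega\in\mathcal G$, it is enough to show that $\mu^{>p}\in\mathcal G$ implies $\mu^{\ge p}\in\mathcal G$.

Let $V=\bigcup_{r>p}A_\mu^{(r)}$, so that $|\mu^{(p)}|(V)=0$ by (iii). By the first part of the proof, $\mu^{(p)}$ is attainable for the family $(F_i)_{i\in I_p}$. Let ν be a term of the sequence given by Lemma 3.6, and let $S\subseteq\Omega\setminus V$ be its support. By Lemma 1.5(c) and a diagonal argument, ν is the limit, for this family, of $\infty_{E_h}$, with $E_h$ closed and contained in the $1/h$-neighbourhood of $S$. A subsequence of $\{\infty_{E_h}\}$ converges in $\mathcal M$ to some $\tau\in\mathcal G$, with $\tau^{(p)}=\nu$.

Since ν is bounded, $A^{(p)}_\tau=\Omega$, and the necessity of (iii) gives $\tau^{(q)}=0$ for $q<p$. By Lemma 1.5(b), τ vanishes outside $S$. For $r>p$ the set $S$ does not meet $A_\mu^{(r)}$, so $\tau^{(r)}+\mu^{(r)}=\mu^{(r)}$. Thus $\tau+\mu^{>p}$, which belongs to $\mathcal G$, is the tuple $\mu^{\ge p}$ with $\mu^{(p)}$ replaced by ν. Letting $\nu\to\mu^{(p)}$ we obtain $\mu^{\ge p}\in\mathcal G$. □

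## 4. Continuous Integrands

In this section all exponents are equal to $p$, with $1<p<n$. We begin with two equations.

**Theorem 4.1.** *Let $F_1=(a(x)\xi\cdot\xi)^{p/2}$ and $F_2=(b(x)\xi\cdot\xi)^{p/2}$, where the matrices $a$ and $b$ are symmetric, continuous, bounded, and uniformly positive definite on Ω. Let $\beta_1(x)\le\dots\le\beta_n(x)$ be the eigenvalues of $a(x)^{-1}b(x)$, let $l$ be the integer part of $p$, and put*

$$\kappa_-=\big(\beta_1\cdots\beta_l\,\beta_{l+1}^{\,p-l}\big)^{1/2},\qquad\kappa_+=\big(\beta_n\cdots\beta_{n-l+1}\,\beta_{n-l}^{\,p-l}\big)^{1/2}.$$

*Then $(\mu_1,\mu_2)\in\mathcal G$ if and only if $A_{\mu_1}=A_{\mu_2}$ and $\kappa_-\mu_1\le\mu_2\le\kappa_+\mu_1$ on this set.*

We first freeze the coefficients. Let $D^{1,p}$ be the completion of $C_0^\infty(\mathbf R^n)$ for the norm $\|Dv\|_p$. For $F$ independent of $x$, let $\operatorname{Cap}_F(K)$ be the minimum of $\int_{\mathbf R^n}F(Dv)\,dx$ over all $v\in D^{1,p}$ with $v\ge1$ q.e. on $K$. We write $\operatorname{Cap}_p$ when $F=|\xi|^p$.

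**Proposition 4.2.** *If $F_1,\dots,F_k$ are continuous, then $\mathcal K(x)$ is the closed convex cone generated by the vectors $(\operatorname{Cap}_{F_i(x,\cdot)}(K))_i$, with $K\subseteq\mathbf R^n$ compact.*

*Proof.* Let $\zeta_r$ be logarithmic cut-off functions, equal to 1 on $B(x,r)$ and to 0 outside $B(x,\sqrt r)$, so that $\|D\zeta_r\|_n\to0$ as $r\to0$. By Sobolev's inequality, $\|vD\zeta_r\|_p\le C\|D\zeta_r\|_n\|Dv\|_p$. Multiplying the potentials of either capacity by $\zeta_r$, we obtain

$$\operatorname{cap}_i(K)=(1+o(1))\operatorname{Cap}_{F_i(x,\cdot)}(K)\quad\text{as }r\to0,\text{ uniformly for }K\subseteq B(x,r).\tag{4.1}$$

This shows that $\mathcal K(x)$ is contained in the cone of the statement.

Conversely, let $V\ni x$ be finely open and let $K\subseteq\mathbf R^n$ be compact. By thinness, $\operatorname{cap}(B(x,r)\setminus V)=o(r^{n-p})$. Removing from $x+rK$ an open set of capacity $o(r^{n-p})$, we get a compact set $K_r\subseteq V$. By (4.1), scaling, and subadditivity, $r^{p-n}\mathbf c(K_r)\to(\operatorname{Cap}_{F_i(x,\cdot)}(K))_i$. □

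For an invertible matrix $R$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, and for $0\le s\le n$, let

$$\varphi^s(R)=\max\Big\{\prod_j\sigma_j^{y_j}:\ 0\le y_j\le1,\ \sum_jy_j=s\Big\}.$$

This is Falconer's singular value function [16]. It equals $\sigma_1\cdots\sigma_s$ when $s$ is an integer. Capacities of linear images of symmetric sets are studied in [19]. The following result concerns arbitrary compact sets.

**Theorem 4.3.** *Let $1<p<n$ and let $R$ be invertible. For every compact set $K\subseteq\mathbf R^n$,*

$$\operatorname{Cap}_p(RK)\le\varphi^{n-p}(R)\operatorname{Cap}_p(K).$$

*For each $R$ the constant is the best possible, even among ellipsoids.*

The proof depends on the next lemma. For $p=2$ it is an infinitesimal form of the classical fact that contractions do not increase Newtonian capacity [18]. For $p\ne2$ there is no kernel, and we argue by reflection (see [15] for other uses of reflections in capacity estimates).

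**Lemma 4.4.** *Let $v\in D^{1,p}$ be the $p$-capacitary potential of a compact set. Then*

$$p\int_{\mathbf R^n}|Dv|^{p-2}(D_jv)^2dx\le\int_{\mathbf R^n}|Dv|^pdx,\qquad j=1,\dots,n.$$

*Proof.* Let $j=1$. The measure $-\Delta_pv$ is nonnegative and has compact support. Its mollifications converge to it in the dual of $D^{1,p}$, and the corresponding solutions converge to $v$ in $D^{1,p}$. It is therefore enough to prove the inequality for $v\in D^{1,p}$ with $0\le-\Delta_pv\in C_0^\infty(\mathbf R^n)$. In this case $v\ge0$, and $v\in C^{1,\alpha}_{\rm loc}$ by [14].

Fix $t\in\mathbf R$ and let $H=\{x_1>t\}$. Let $y$ minimize $\int_H|Dy|^pdx$ among the functions of $D^{1,p}$ which equal $v$ outside $H$. By the comparison principle, $0\le y\le v$ in $H$. Since its boundary values are locally $C^{1,\alpha}$, the restriction of $y$ to $H$ is $C^1$ up to $\partial H$ by the boundary estimate of [20].

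The reflected function $y(2t-x_1,x')$ is $p$-harmonic in $\{x_1<t\}$ and equals $v$ on $\partial H$, so it also lies below $v$. The two comparisons give $D_1y\le D_1v\le-D_1y$ on $\partial H$, with $D_1y$ taken from inside $H$. Thus

$$|D_1v|\le|D_1y|\quad\text{and}\quad D_{x'}v=D_{x'}y\qquad\text{on }\partial H.\tag{4.2}$$

Put $\Theta(\xi)=|\xi|^pe_1-p|\xi|^{p-2}\xi_1\xi$. For fixed $\xi'$ its first component is $\Theta_1=g(\xi_1)-\xi_1g'(\xi_1)$, where $g(\xi_1)=|\xi|^p$ is even and convex. So $\Theta_1$ is nonincreasing in $|\xi_1|$, and (4.2) yields $\Theta_1(Dv)\ge\Theta_1(Dy)$ on $\partial H$.

By variation of the independent variable, $\operatorname{div}\Theta(Dy)=0$ in $H$. This field is integrable on $H$ and continuous up to $\partial H$. Let $\zeta_r(x)=\zeta(x/r)$, where $\zeta\in C_0^\infty(\mathbf R^n)$, $0\le\zeta\le1$, and $\zeta(0)=1$. Then

$$\int_{\partial H}\zeta_r\Theta_1(Dv)\,dx'\ge\int_{\partial H}\zeta_r\Theta_1(Dy)\,dx'=-\int_H\Theta(Dy)\cdot D\zeta_r\,dx=O(1/r).$$

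Letting $r\to\infty$ we get $\int_{\{x_1=t\}}\Theta_1(Dv)\,dx'\ge0$ for a.e. $t$. Integration in $t$ gives the result. □

*Proof of Theorem 4.3.* By rotation invariance we may suppose that $R=e^t=\operatorname{diag}(e^{t_1},\dots,e^{t_n})$. A change of variables gives, for $t,\tau\in\mathbf R^n$,

$$\operatorname{Cap}_p(e^{t+\tau}K)=e^{\tau_1+\dots+\tau_n}\min\Big\{\int\Big(\sum_je^{-2\tau_j}(D_jv)^2\Big)^{p/2}dx:\ v\ge1\text{ q.e. on }e^tK\Big\}.$$

So we may suppose $\operatorname{Cap}_p(K)>0$, and $f(t)=\log\operatorname{Cap}_p(e^tK)$ is Lipschitz continuous. Inserting the potential $v$ of $e^tK$ in the right-hand side, we obtain a differentiable function which touches $f$ from above at $t$. Hence, wherever $f$ is differentiable,

$$D_jf(t)=1-p\,\frac{\int|Dv|^{p-2}(D_jv)^2dx}{\int|Dv|^pdx}.$$

By Lemma 4.4, $Df$ lies a.e. in the convex set $Y=\{y\in[0,1]^n:\sum_jy_j=n-p\}$. Therefore

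$$f(t)-f(0)\le\max_{y\in Y}\,y\cdot t=\log\varphi^{n-p}(R).$$

Suppose now that $\operatorname{Cap}_p(RE)\le\kappa\operatorname{Cap}_p(E)$ for all ellipsoids $E$. Iterating from a ball which contains $Q=[0,1]^n$, we get $\operatorname{Cap}_p(R^hQ)\le C\kappa^h$. Let $n-p<s<n$. The normalized Lebesgue measure ν on $R^hQ$ satisfies

$$\nu(B(x,r))\le\prod_j\min\{1,2r\sigma_j^{-h}\}\le(2r)^s\varphi^s(R)^{-h}.$$

Adams' trace inequality ([1], Theorem 7.2.2) states that, if $\nu(B(x,r))\le Mr^s$ for all balls, then $\|v\|_{L^q_\nu}\le CM^{1/q}\|Dv\|_p$ with $q=ps/(n-p)$. It follows that $\operatorname{Cap}_p(R^hQ)\ge c\,\varphi^s(R)^{h(n-p)/s}$, with $c>0$ independent of $h$. Thus $\kappa\ge\varphi^s(R)^{(n-p)/s}$, and we let $s\to n-p$. □

*Proof of Theorem 4.1.* By Theorem 3.1 and Proposition 4.2 it suffices to show that, for constant $a$ and $b$, the infimum and the supremum of $\operatorname{Cap}_{F_2}(K)/\operatorname{Cap}_{F_1}(K)$ are $\kappa_-$ and $\kappa_+$. A linear change of variables reduces us to $a=I$. A second one gives

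$$\operatorname{Cap}_{F_2}(K)=(\det b)^{1/2}\operatorname{Cap}_p(b^{-1/2}K).$$

By Theorem 4.3 the supremum is $(\det b)^{1/2}\varphi^{n-p}(b^{-1/2})=\varphi^p(b^{1/2})=\kappa_+$. Exchanging $a$ and $b$, we find that the infimum is $\kappa_-$. Both values are approached by ellipsoids. □

We close the section with a case in which the cone is explicit for any number of equations. The necessity part follows the spectral method of the theory of composites ([22], Chapter 18).

**Theorem 4.5.** *Let $p=2$ and $n\ge4$. Let $b_0$, $b_1$ be constant symmetric nonnegative matrices, each with a kernel of dimension at least two, such that $b_0+b_1$ is positive definite. Let $F_i=(b_0+t_ib_1)\xi\cdot\xi$, with $0<t_1<\dots<t_k$. Then, for every $x$, $\mathcal K(x)$ is the convex cone generated by the vectors*

$$m(s)=\Big(\frac{t_i}{s+(1-s)t_i}\Big)_{i=1,\dots,k},\qquad0\le s\le1.$$

*Proof.* By Proposition 4.2, $\mathcal K=\mathcal K(x)$ depends neither on $x$ nor on Ω. For a compact set $K$ of positive capacity, let $C_K(t)$ be its capacity in $\mathbf R^n$ for the matrix $b_0+tb_1$.

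The functions of $D^{1,2}$ which are q.e. constant on $K$ form a Hilbert space, with squared norm $\int(b_0+b_1)Dv\cdot Dv\,dx$. Let the vector $e$ represent the value on $K$, and let the operator $B$, with $0\le B\le I$, represent the form $\int b_1Dv\cdot Dv\,dx$. Then $1/C_K(t)=\langle(I-B+tB)^{-1}e,e\rangle$. By the spectral theorem this is a Stieltjes function of $t$. Its reciprocal is therefore a complete Bernstein function ([25], Theorem 7.3), that is,

$$C_K(t)=\int_{[0,1]}\frac t{s+(1-s)t}\,d\pi(s)$$

for a finite nonnegative measure π. Since the cone generated by the vectors $m(s)$ is closed, this proves one inclusion.

For the pair $F_1,F_k$ we have $\kappa_-=1$ and $\kappa_+=t_k/t_1$, and both values are approached by ellipsoids. Moreover $C_K(t)$ is nondecreasing and $C_K(t)/t$ is nonincreasing. Hence, after dilations, the capacity vectors of ellipsoids approximate every positive multiple of $m(0)=(1)_i$ and of $m(1)=(t_i)_i$. In particular $m(0),m(1)\in\mathcal K$.

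Let $E$ be an ellipsoid, and let ω be the image of the uniform probability on the unit sphere under an affine map onto $\partial E$. It is classical that ω is the equilibrium distribution of $E$ for the Laplacian. By a linear change of variables, it is the equilibrium distribution for every $F_i$. Thus, for $c>0$, the following minimum is attained at a multiple of the $F_i$-potential of $E$, and

$$\min_{v\in D^{1,2}}\Big\{\int F_i(Dv)\,dx+c\int(1-v)^2d\omega\Big\}=\Big(\frac1c+\frac1{C_E(t_i)}\Big)^{-1}.\tag{4.3}$$

Let $S$ be a closed ball with $E$ in its interior, and take $\Omega=B(0,r)$ with $r$ large. By Theorem 3.1 and Lemma 1.5(c), $(c\omega,\dots,c\omega)$ is the limit of $\infty_{K_h}$, with $K_h\subseteq S$ compact. Fix $u\in C_0^\infty(\Omega)$ equal to 1 on $S$. Then $\operatorname{cap}_i(K_h)$ is the minimum of $\int F_i(Du-Dy)$ over $y\in X_{\infty_{K_h}}$. This functional is a continuous affine perturbation of $\Phi_{\infty_{K_h}}$. So $\operatorname{cap}_i(K_h)$ converges to the minimum in (4.3), taken over $W$ instead of $D^{1,2}$.

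As $r\to\infty$ this minimum tends to (4.3). By the cut-off argument used for (4.1), $\operatorname{cap}_i(K)/C_K(t_i)\to1$ uniformly for $K\subseteq S$. Hence the vector with components (4.3) belongs to $\mathcal K$. For $0<s<1$ we take $c=1/(1-s)$ and let $C_E(t_i)\to t_i/s$. This gives $m(s)\in\mathcal K$. □

## 5. Relaxation

We return to the general setting of Section 3, and we denote by $p$ the smallest exponent. For $\mu\in\mathcal G$ we write $A_\mu=A^{(p)}_\mu$. By Remark 3.2 we may choose this set so that it contains all the sets $A_\mu^{(r)}$.

Fix $f_i\in W^{-1,p_i'}(\Omega)$. For $\mu\in\mathcal M$ let $u_\mu$ be the vector whose $i$-th component solves (1.3) with data $F_i$, $\mu_i$, $f_i$. Let λ be a bounded measure in $\mathcal M_0^p(\Omega)$, and let $j\colon\Omega\times\mathbf R^k\to\mathbf R$ be a Borel function. As in [5], we assume:

(H) $j(x,u)\in L^1_\lambda(\Omega)$ for every $u\in\prod_iW_0^{1,p_i}(\Omega)$, and $u\mapsto\int_\Omega j(x,u)\,d\lambda$ is sequentially weakly continuous on this space.

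The *relaxation* of the functional (0.1) is

$$\overline J(\mu)=\inf\Big\{\liminf_{h\to\infty}J(A_h):\ A_h\text{ open},\ \mu_{A_h}\to\mu\text{ in }\mathcal M\Big\},$$

with $\inf\emptyset=+\infty$. It is lower semicontinuous on the compact space $\mathcal M$, and its minimum equals the infimum of $J$.

**Theorem 5.1.** *Assume (H), and let $T$ be a closed subinterval of $[0,\lambda(\Omega)]$ which meets $(0,\lambda(\Omega))$. If μ satisfies conditions (i)–(iii) of Theorem 3.1, then*

$$\overline J(\mu)=\int_{A_\mu}j(x,u_\mu)\,d\lambda+\inf\Big\{\int_{B\setminus A_\mu}j(x,0)\,d\lambda:\ B\text{ Borel},\ A_\mu\subseteq B\subseteq\Omega,\ \lambda(B)\in T\Big\}.$$

*Otherwise $\overline J(\mu)=+\infty$.*

The constraint is handled along the lines of [5], Section 3, by means of the following lemma. Note that λ has no atoms.

**Lemma 5.2.** *If $U\subseteq U'\subseteq\Omega$ are open and $\lambda(U)\le c\le\lambda(U')$, then there is an open set $A$ with $U\subseteq A\subseteq U'$ and $\lambda(A)=c$.*

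*Proof.* See [5], Lemma 1.1. □

*Proof of Theorem 5.1.* By Theorem 3.1 we need only consider $\mu\in\mathcal G$. Put $g(x)=j(x,0)$, and let $J_0$ be the functional (0.1) with integrand $g$. Then

$$J(A)=\int_\Omega\big(j(x,u_A)-g\big)\,d\lambda+J_0(A).$$

By (H), the first term extends continuously to $\mathcal M$. Since $u_\mu=0$ λ-a.e. outside $A_\mu$, we have to prove that

$$\overline J_0(\mu)=\inf\Big\{\int_Bg\,d\lambda:\ A_\mu\subseteq B,\ \lambda(B)\in T\Big\}.\tag{5.1}$$

*Lower bound.* Let $\mu_{A_h}\to\mu$, and write $A_\mu=\{w>0\}$ q.e. A recovery sequence for $w$ converges in λ-measure, and vanishes λ-a.e. outside $A_h$ for large $h$. Hence

$$\lambda(A_\mu\setminus A_h)\to0.\tag{5.2}$$

If $\lambda(A_h)\in T$, then $\lambda(A_\mu)\le\max T$. So we can choose $B_h$ with $A_\mu\subseteq B_h\subseteq A_\mu\cup A_h$ and $\lambda(B_h)=\max\{\lambda(A_h),\lambda(A_\mu)\}\in T$. Then $\lambda(B_h\triangle A_h)\le2\lambda(A_\mu\setminus A_h)\to0$. This proves the inequality $\ge$ in (5.1).

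*Upper bound.* The last part of the proof of Theorem 3.1 shows that μ is a limit of elements ν of $\mathcal G$ with $\nu^{(p)}$ bounded, hence with $A_\nu=\Omega$. By (5.2) and a diagonal argument there are open sets $U_h$ with

$$\mu_{U_h}\to\mu,\qquad\lambda(\Omega\setminus U_h)\to0.$$

Let $B$ be admissible in (5.1), and suppose first that $\lambda(A_\mu)<\lambda(B)<\lambda(\Omega)$. Given $\varepsilon>0$, choose open sets $B^+\supseteq B$ and $B^-$, with $A_\mu\subseteq B^-\subseteq B^+$, such that

$$\lambda(B^-)<\lambda(B)<\lambda(B^+)<\lambda(B)+\varepsilon.$$

By Lemma 1.5(a), $\mu_{U_h\cap B^\pm}\to\mu+\mu_{B^\pm}=\mu$. For large $h$, Lemma 5.2 gives open sets $A_h$ with $U_h\cap B^-\subseteq A_h\subseteq U_h\cap B^+$ and $\lambda(A_h)=\lambda(B)$. By monotonicity $\mu_{A_h}\to\mu$, and $\lambda(A_h\triangle B)\le2\varepsilon$. Since ε is arbitrary,

$$\overline J_0(\mu)\le\int_Bg\,d\lambda.\tag{5.3}$$

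If $\lambda(A_\mu)<\lambda(B)=\lambda(\Omega)$, we remove from $B\setminus A_\mu$ a set of small positive measure. If $\lambda(B)=0$, we add such a set to $B$. In both cases the new set is admissible by the hypothesis on $T$, and (5.3) follows in the limit.

There remains the case $\lambda(A_\mu)=\lambda(B)>0$. Let $x_0\in\Omega$ lie in the support of $\lambda_{|A_\mu}$, and put $\nu^r=\mu+\infty_{\overline B(x_0,r)}\in\mathcal G$. Then $A_{\nu^r}\subseteq A_\mu$ and $\lambda(A_{\nu^r})<\lambda(B)$, so (5.3) holds for $\nu^r$. By (1.5), $\infty_{\overline B(x_0,r)}\to0$ as $r\to0$, and hence $\nu^r\to\mu$ by Lemma 1.5(a). The lower semicontinuity of $\overline J_0$ gives (5.3) for μ. □

Our last example shows that two targets which can be approached separately need not be approachable by the same domains.

**Example 5.3.** Let Ω be the unit ball of $\mathbf R^3$, and let $L_1=-\Delta$ and $L_2=-D_1^2-D_2^2-4D_3^2$. A direct comparison of the energies would allow any ratio $\mu_2/\mu_1$ between 1 and 4. By Theorem 4.1 the attainable pairs are exactly those with $\mu_1\le\mu_2\le2\mu_1$.

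Let $z=1-|x|^2$, let $\theta\ge0$ be a constant, and put $f_1=L_1z+z$ and $f_2=L_2z+\theta z$. Let λ be the Lebesgue measure, $T=[0,\lambda(\Omega)]$, and

$$j(x,s_1,s_2)=|s_1-z(x)|^2+|s_2-z(x)|^2-2z(x)^2.$$

Since $j(x,0)=0$, Theorem 5.1 gives

$$\inf_AJ(A)=\min_{\mu\in\mathcal G}\int_\Omega\big(|u^1_\mu-z|^2+|u^2_\mu-z|^2\big)\,dx-2\int_\Omega z^2dx.$$

If $u_\mu=(z,z)$, then $\mu_1$ and $\mu_2$ are Radon measures, and the equations force $\mu=(\lambda,\theta\lambda)$. Conversely, this pair gives $u_\mu=(z,z)$. Hence $\inf J=-2\int_\Omega z^2dx$ if and only if $1\le\theta\le2$, and in that case no open set is optimal. By the case $k=1$ of Theorem 3.1, either state alone can be brought arbitrarily close to $z$ for every θ.
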